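# Uniform Risk Estimation for Heavy-Tailed Linear Regression: An Iterated Logarithm Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Høgsgaard and Paudice showed that the Median of Means (MoM) estimates the risks of all linear predictors in a Euclidean ball of $\mathbb R^d$ from order $\varepsilon^{-p/(p-1)}(d\log(1/\varepsilon)+\log(1/\delta))$ samples, for Lipschitz losses with bounded $p$-th moments, $p\in(1,2]$. We determine how far this bound can be lowered. For every continuous quasi-convex loss, the term $d\log(1/\varepsilon)$ can be replaced by $d\log\log(1/\varepsilon)+\log(1/\varepsilon)$. For the hinge and logistic losses, no estimator does better. The original term can be necessary if the loss is not quasi-convex, or if the ball is replaced by a product of discs. The proof rests on a sharp packing bound for families of halfspaces that cover no point of a ball too often.

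## 1 Introduction

Suppose that a random variable has $p$-th central moment at most $v$, where $p\in(1,2]$. Estimating its mean to accuracy $\varepsilon$ with confidence $1-\delta$ takes order $m_\varepsilon\ln(1/\delta)$ samples, where
$$m_\varepsilon=(v/\varepsilon^p)^{1/(p-1)},$$
and MoM attains this rate [3, 7]. When many means must be estimated from one sample, a complexity term is added to $\ln(1/\delta)$. For $N$ arbitrary functions, this term is $\ln N$.

We study the complexity term for the losses of linear predictors,
$$f_w(x,y)=\ell(\langle w,x\rangle-y),\qquad \|w\|_2\le W.$$
Given an i.i.d. sample from a distribution $\mathcal D$, we seek estimates $\hat\mu_w$ of the risks $\mu_w=\mathbb E f_w$ such that
$$\mathbb P\Big(\sup_w|\hat\mu_w-\mu_w|\le\varepsilon\Big)\ge1-\delta. \tag{1}$$
Høgsgaard and Paudice [11, Theorem 3] proved that MoM achieves (1) for every continuous loss. Their complexity term is the log-size of a net of the ball. It depends on $W$, on the first moments of the data, and on the modulus of continuity of $\ell$. For Lipschitz losses it grows as $d\ln(1/\varepsilon)$.

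One might expect the logarithm to be either necessary or removable by chaining. For the hinge and logistic losses, neither is the case.

**Contributions.**

- For every continuous quasi-convex loss with bounded $p$-th moments, MoM achieves (1) from order
$$m_\varepsilon\big(d\ln\ln m_\varepsilon+\ln m_\varepsilon+\ln(1/\delta)\big) \tag{2}$$
samples (Theorem 1). The radius, the moments of the covariates and the modulus of continuity do not appear.

- For the hinge and logistic losses, every estimator needs order (2) samples, in every dimension $d\ge2$ (Theorem 2).

- We find the optimal rate for each nonconstant convex Lipschitz loss. It is (2) if the loss is monotone, and $m_\varepsilon(d+\ln(1/\delta))$ otherwise (Theorem 3).

- Three examples show that dropping any one of the structural hypotheses behind (2) can restore the term $d\ln m_\varepsilon$ (Theorem 4). In particular, the regression bound of [11] cannot be improved for continuous losses in general.

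## 2 Related Work

Uniform guarantees for robust mean estimators are usually stated through the Rademacher complexity or the expected supremum of the empirical process [13, 14, 16, 18]. Moment bounds on individual losses do not control these quantities. For example, take the hinge loss, $X$ uniform on a circle and $Y$ constant, scaled so that each unit $w$ has positive loss with probability $\rho$ and maximal loss $\rho^{-1/p}$. All $p$-th moments are at most one, yet some sample mean on $n$ points is at least $\rho^{-1/p}/n$, which is unbounded as $\rho\to0$. Truncating first and applying Haussler's packing bound [10] leads to the term $d\ln m_\varepsilon$.

Bounds without logarithms are known in special cases. They follow from Depersin's VC argument [6] for polynomial losses, and from contraction for Lipschitz losses when the predictions have bounded second moments. Lower bounds are known for one mean [7], for linear functionals [5], and for $\ell_q$ norms, including finite classes [1]. Our reduction to testing is of the same standard type. Logarithmic factors for halfspace classifiers are studied in [12]. To our knowledge, neither the upper nor the lower bound in (2) was known.

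Our geometric lemma is related to shallow packing bounds [8, 17]. Those bounds count the small sets of a system that may also contain large sets, and for halfspaces their exponent remains proportional to $d$. We use the stronger fact that *every* point of the ball is shallow. This is the bounded-ply condition of Miller, Teng, Thurston and Vavasis [15], under which a ball in a system of ply $k$ meets at most $3^dk$ larger ones. That fact already suggests an additive logarithm in fixed dimension, but combining it with a VC count costs a term of order $d^2$. We obtain the sharp dependence on $d$ by combining Maurey's sampling argument [19] with a volume comparison, two tools familiar from the study of entropy numbers [4].

## 3 Sample Complexity Bounds

This section states the two main theorems and derives them from five lemmas, which are proved in Appendices A and B.

### 3.1 Notation

Throughout, $d\ge2$, $p\in(1,2]$, $v,W>0$, and $\ell:\mathbb R\to[0,\infty)$ is continuous. The loss is *quasi-convex* if its sublevel sets are intervals. This includes all convex and all monotone losses, as well as the Tukey and Cauchy losses. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $B(W)$ for the closed Euclidean ball of radius $W$, and
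$$\Psi(M)=d\ln\ln M+\ln M\qquad(M\ge16).$$

Split $n=m\kappa$ observations $Z_1,\dots,Z_n$ into $\kappa$ blocks of size $m$. Let $P^i$ denote the average over block $i$, and $P_n$ the average over the whole sample. Then $\mathrm{MoM}(f)$ is a median of $P^1f,\dots,P^\kappa f$.

A *halfspace* is a set $\{u\in\mathbb R^d:\langle u,x\rangle>\beta\}$, where $x=0$ is allowed. For a finite family $\mathcal H$ of halfspaces, possibly with repetitions, let $\mathcal H_u=\{H\in\mathcal H:u\in H\}$. Given weights $\nu$ on $\mathcal H$, we call $\nu(\mathcal H_u)$ the *depth* of $u$.

We use symmetrization, contraction, Dudley's entropy integral, and the bounded differences and Fano inequalities in their standard forms [2]. We also use Haussler's bound [10]: in a set system of VC dimension at most $d$, a family whose pairwise symmetric differences have probability at least $\eta\in(0,1]$ has at most $e(d+1)(2e/\eta)^d$ members.

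### 3.2 Proof Overview

For a quasi-convex loss, the set of $w$ with $f_w(z)>\tau$ is a union of two halfspaces. Weighting these halfspaces over $z$ and $\tau$ turns the moment assumption into a bound on the depth of every point of the ball. After truncation, the total weight is about $M\approx m$ times this depth.

The main step is to guess, without knowing $w$, a point $u$ of the ball that lies in a constant fraction of $\mathcal H_w$. Averaging the normals of $k$ suitably drawn members of $\mathcal H_w$ locates such a point up to $\sqrt{d/k}$ times the required precision. Guessing those members costs about $k\ln M$ in log-probability, and guessing the rest of the location costs about $d\ln(d/k)$. The choice $k\approx d/\ln M$ gives the iterated logarithm.

A few such guesses cover nearly all of $\mathcal H_w$ by a subfamily of weight comparable to the depth. On that subfamily, Haussler's bound no longer involves $M$. Chaining and bounded differences then give the guarantee for MoM.

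For the lower bound, we take rotation-invariant covariates. Two caps of probability $\rho$ are then nearly disjoint once their directions are of order $1/\sqrt{\ln(1/\rho)}$ apart. Counting such directions gives the same iterated logarithm.

### 3.3 Main Results

**Definition 1 (Minimax sample complexity).** Fix a loss and a parameter set $K$, which is $B(W)$ unless stated otherwise. A distribution on $\mathbb R^d\times\mathbb R$ is *admissible* if
$$\mathbb E|f_w-\mu_w|^p\le v\quad\text{and}\quad\mu_w^p\le v\qquad\text{for all }w\in K.$$
We denote by $n^*(\varepsilon,\delta)$ the least sample size for which some estimator satisfies (1), with the supremum over $K$, for all admissible distributions. The estimator may depend on $\ell,K,p,v,\varepsilon,\delta$.

Up to a factor of two, admissibility is a bound on the $L_p$ norms of the losses. It follows from $\sup_w\|f_w\|_p\le v^{1/p}/2$, and it implies $\sup_w\|f_w\|_p\le2v^{1/p}$.

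**Theorem 1 (Upper bound).** *Let $\ell$ be quasi-convex. Suppose that $\mathbb E|f_w-\mu_w|^p\le v$ and $\mu_w\le A$ for all $w\in B(W)$, and put $\Lambda=d\ln(2+A/v^{1/p})$. Let $\varepsilon>0$ and $\delta\in(0,1)$. If*
$$m\ge\Big(\frac{400\cdot16^p\,v}{\varepsilon^p}\Big)^{\frac1{p-1}},\qquad \kappa\ge C\big(\Psi(16m)+\Lambda\big)+8\ln\frac1\delta,$$
*then*
$$\mathbb P\Big(\sup_{w\in B(W)}|\mathrm{MoM}(f_w)-\mu_w|\le\varepsilon\Big)\ge1-\delta.$$
*If the two assumptions hold on $B(2W)$, the term $\Psi(16m)$ can be omitted.*

**Theorem 2 (Lower bound).** *Suppose that, for some $L>0$ and $b\ge0$,*
$$\tfrac L2t_+-b\le\ell(t)\le Lt_++b\qquad\text{for all }t\in\mathbb R. \tag{3}$$
*If $\max\{\varepsilon,b\}\le cv^{1/p}$ and $\delta\le1/4$, then*
$$n^*(\varepsilon,\delta)\ge c\,m_{200\varepsilon}\big(\Psi(m_{200\varepsilon})+\ln(1/\delta)\big).$$

**Remark 1.**

- The hinge loss $t_+$ and the logistic loss $\ln(1+e^t)$ satisfy (3). Admissible distributions have $\Lambda\le d\ln3$. The theorems therefore match up to absolute constant factors in $n$ and $\varepsilon$, uniformly in all other parameters.

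- The block size in Theorem 1 is exactly that of [11]. Only the number of blocks changes. The quantity $A$ is finite under the assumptions of [11], and $\Lambda$ does not depend on $\varepsilon$.

- The result in [11] is stated for independent $X$ and $Y$. Theorem 1 allows any joint law. In all our lower bounds $Y$ is constant, so they also apply to the independent model.

- The last sentence of Theorem 1 shows that both logarithmic terms come from the boundary of the ball.

### 3.4 Analysis

The first lemma formalizes the guessing step. It needs no bound on the depth.

**Lemma 1 (Piercing).** *Let $\nu$ be a probability measure on a finite family $\mathcal H$ of halfspaces, and let $M\ge16$. There is a probability measure $\Pi$ on $B(1)$ such that, for every $w\in B(1)$ and every $\mathcal A\subseteq\mathcal H_w$ with $\nu(\mathcal A)\ge1/M$,*
$$\Pi\Big\{u:\nu(\mathcal A\cap\mathcal H_u)\ge\frac{\nu(\mathcal A)}{200}\Big\}\ge e^{-C\Psi(M)}.$$

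When the depth is bounded, piercing gives a packing estimate. At constant $\gamma$, Haussler's bound alone would give $d\ln M$ below.

**Lemma 2 (Packing).** *Let $\nu$ be a measure on a finite family $\mathcal H$ of halfspaces, and let $\rho>0$, $M\ge16$ and $\gamma\in(0,1]$. Suppose that $\nu(\mathcal H)\le M\rho$, and that $\nu(\mathcal H_u)\le\rho$ for all $u\in B(W)$. If $w_1,\dots,w_N\in B(W)$ satisfy $\nu(\mathcal H_{w_i}\triangle\mathcal H_{w_j})\ge\gamma\rho$ for all $i\ne j$, then*
$$\ln N\le C\ln^2(e/\gamma)\,\Psi(M).$$
*If all $w_i$ lie in $B((1-\eta)W)$ for some $\eta\in(0,1)$, then $\Psi(M)$ can be replaced by $d\ln(e/\eta)$.*

We apply this to clipped losses. In the setting of Theorem 1, define
$$T=(400mv)^{1/p},\qquad \sigma^2=vT^{2-p}=\frac{T^2}{400m},\qquad g_w=\mathrm{clip}_{[-T,T]}(f_w-\mu_w).$$
The moment assumption gives
$$\mathbb Eg_w^2\le\sigma^2,\qquad|\mathbb Eg_w|\le vT^{1-p}=\frac T{400m}. \tag{4}$$
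With independent uniform signs $\zeta_j$, let
$$\mathcal R=\mathbb E\sup_{w\in B(W)}\Big|\frac1n\sum_{j=1}^n\zeta_jg_w(Z_j)\Big|.$$
The risk $\mu_w$ is continuous in $w$ by uniform integrability, so all suprema below can be taken over a countable dense set.

**Lemma 3 (Chaining).** *Let $D=\Psi(16m)+\Lambda$, or $D=\Lambda$ if the assumptions of Theorem 1 hold on $B(2W)$. Then*
$$\mathbb E\sup_{w\in B(W)}P_ng_w^2\le\sigma^2+4T\mathcal R,\qquad \mathcal R\le C\Big(\sigma\sqrt{\frac Dn}+\frac{TD}n\Big).$$

*Proof of Theorem 1.* We follow the bounded differences approach of [13, 14]. The condition on $m$ is equivalent to $\varepsilon\ge16T/m$. Call block $i$ *bad* for $w$ if $|P^if_w-\mu_w|>\varepsilon$. Let $F$ be the supremum over $w$ of the fraction of bad blocks. It suffices to show that $\mathbb P(F\ge1/2)\le\delta$.

In a bad block, either some observation has $|g_w|=T$, or $|P^ig_w|>\varepsilon$. Hence
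$$F\le\frac m{T^2}\sup_wP_ng_w^2+\frac m{16T}\sup_w\frac1\kappa\sum_{i=1}^\kappa|P^ig_w|. \tag{5}$$
Let $\Delta_i(w)=P^ig_w-\mathbb Eg_w$, so that $\mathbb E|\Delta_i(w)|\le\sigma/\sqrt m=T/(20m)$. Symmetrization over the blocks and contraction give
$$\mathbb E\sup_w\frac1\kappa\sum_i|\Delta_i(w)|\le\frac T{20m}+2\,\mathbb E\sup_w\frac1\kappa\sum_i\zeta_i\Delta_i(w)\le\frac T{20m}+4\mathcal R.$$
The last step symmetrizes the individual observations. Combining this with (4), (5) and Lemma 3 yields
$$\mathbb EF\le\frac1{100}+\frac{5m\mathcal R}T\le\frac1{100}+C\Big(\sqrt{\frac D\kappa}+\frac D\kappa\Big)\le\frac14,$$
provided the constant in the theorem is large enough. Changing one block changes $F$ by at most $1/\kappa$. Therefore $\mathbb P(F\ge1/2)\le e^{-\kappa/8}\le\delta$. ∎

The lower bound uses a reduction to testing and a large family of nearly disjoint caps.

**Lemma 4 (Testing).** *Let $S_1,\dots,S_N$, with $N\ge2$, be events of probability $\rho\in(0,1/2]$ under a distribution $\mathcal D_0$. Put*
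$$\mathcal D_j=(1-\rho)\mathcal D_0+\rho\,\mathcal D_0(\cdot\mid S_j),$$
*so that $\mathcal D_j\le2\mathcal D_0$. Suppose that every $\mathcal D_j$ is admissible and that $w_1,\dots,w_N\in K$ satisfy*
$$\int_{S_j}f_{w_j}\,d\mathcal D_0-\int_{S_i}f_{w_j}\,d\mathcal D_0>2\varepsilon\qquad(i\ne j). \tag{6}$$
*Then $n^*(\varepsilon,\delta)\ge\ln(N/\delta)/(8\rho)$ for all $\delta\le1/4$.*

**Lemma 5 (Nearly disjoint caps).** *Let $\xi$ be uniform in $B(1)$, let $0<\rho\le c$, and choose $\theta\in(0,1)$ with $\mathbb P(\xi_1>\theta)=\rho$. Put $h_w=(\langle w,\xi\rangle-\theta)_+$.*

*(a) For every unit vector $w$, $\mathbb Eh_w^2\le2(\mathbb Eh_w)^2/\rho$.*

*(b) There are unit vectors $w_1,\dots,w_N$, with $\ln N\ge c\Psi(1/\rho)$, such that the events $S_j=\{h_{w_j}>0\}$ satisfy $\mathbb P(S_i\cap S_j)\le\rho/32$ for all $i\ne j$.*

Part (b) also shows that $\Psi(M)$ is optimal in Lemma 2 for large $M$: take a large i.i.d. sample of the halfspaces $\{u:\langle u,\xi\rangle>\theta\}$.

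*Proof of Theorem 2.* After rescaling $X$, we may assume $W=1$. Set
$$\rho=1/m_{200\varepsilon},\qquad T=\tfrac18(v/\rho)^{1/p},$$
so that $\rho T=25\varepsilon$. Since $\rho=(200\varepsilon/v^{1/p})^{p/(p-1)}$, Lemma 5 applies when the constant in the theorem is small enough. We may also assume $b\le v^{1/p}/128\le T/16$.

Let $\mathcal D_0$ be the law of $(X,Y)=(\lambda\xi,\lambda\theta)$, where $\lambda$ is chosen so that $\mathbb E[L\lambda h_w]=\rho T$ for unit $w$. Take $w_j$ and $S_j$ from Lemma 5(b). By (3),
$$\tfrac12L\lambda h_w-b\le f_w\le L\lambda h_w+b.$$

For unit $w$, Lemma 5(a) gives $\mathbb E(L\lambda h_w)^2\le2\rho T^2$. Since $h_w$ is supported on an event of probability $\rho$, Hölder's inequality gives $\|L\lambda h_w\|_p\le\sqrt2\,T\rho^{1/p}$. This bound extends to all $w\in B(1)$, because $h_0=0$ and $h_w\le h_{w/\|w\|}$. Under each $\mathcal D_j$ we therefore have
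$$\|f_w\|_p\le2\sqrt2\,T\rho^{1/p}+b\le v^{1/p}/2,$$
so $\mathcal D_j$ is admissible.

By Cauchy–Schwarz, the left side of (6) is at least
$$\Big(\frac{\rho T}2-b\rho\Big)-\Big(\sqrt{2\rho T^2\cdot\frac\rho{32}}+b\rho\Big)\ge\frac{\rho T}8>2\varepsilon.$$
Lemma 4 completes the proof. ∎

## 4 Applications

Both results of this section are proved in Appendix C.

### 4.1 Convex Lipschitz Losses

**Preliminaries.** A nonnegative, nonconstant, convex Lipschitz loss grows linearly in one direction or in both. The hinge and logistic losses are of the first kind. The absolute, Huber and quantile losses are of the second. The bound of [11] is the same for the two kinds, but their optimal rates differ.

**Theorem 3.** *Let $\ell$ be nonconstant, convex and Lipschitz. There are $v_\ell,c_\ell>0$ such that, for $v\ge v_\ell$, $\varepsilon\le c_\ell v^{1/p}$ and $\delta\le1/4$,*
$$n^*(\varepsilon,\delta)\asymp\begin{cases}m_\varepsilon\big(d\ln\ln m_\varepsilon+\ln(m_\varepsilon/\delta)\big)&\text{if $\ell$ is monotone},\\[2pt] m_\varepsilon\big(d+\ln(1/\delta)\big)&\text{otherwise}.\end{cases}$$
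*The implied constants depend only on $\ell$ and $p$, and MoM attains both rates.*

### 4.2 General Losses and Parameter Sets

**Preliminaries.** The rate (2) uses three hypotheses: the parameter set is a Euclidean ball, the loss is quasi-convex, and the risks are bounded along with the central moments. We remove them one at a time. Let $q=\lfloor m_{200\varepsilon}\rfloor$ and $T=(vq)^{1/p}/8$.

**Theorem 4.** *Let $\varepsilon\le cv^{1/p}$ and $\delta\le1/4$. In each of the following settings,*
$$n^*(\varepsilon,\delta)\ge c\,q\big(d\ln q+\ln(1/\delta)\big).$$

*(a) The loss is $t_+$, and $K=\{w\in[-1,1]^d:w_{2j-1}^2+w_{2j}^2\le1\text{ for all }j\le d/2\}$.*

*(b) The loss is $(T-|t|)_+$, and $K=B(1)$.*

*(c) The loss is the quasi-convex function $\min\{|t|,T\}$, $K=B(1)$, and the condition $\mu_w^p\le v$ is deleted from Definition 1.*

**Remark 2.**

- In (b), the loss is 1-Lipschitz and the hard distributions satisfy $\|X\|_1+|Y|\le Cq^3\sqrt d\,\varepsilon$. For such distributions and fixed $p$, [11, Theorem 3] gives $O(q(d\ln(dq)+\ln(1/\delta)))$ samples. That theorem is therefore optimal here whenever $q\ge d$.

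- In (c), Theorem 1 applies with $A=T$, and $\Lambda$ has order $d\ln q$. Thus $\Lambda$ cannot be removed from Theorem 1.

## 5 Conclusions

For quasi-convex losses on a Euclidean ball, the worst-case complexity term of heavy-tailed uniform estimation is $d\ln\ln m_\varepsilon+\ln m_\varepsilon$. MoM attains it, and the hinge and logistic losses require it. We have not optimized the constants. Two questions remain open: the rate for other parameter sets, such as $\ell_r$ balls, and whether the iterated logarithm is also needed when one only has to output a near-minimizer of the risk.

## A Proofs of the Lemmas for Theorem 1

### A.1 Proof of Lemma 1

**Normalization.** There are finitely many distinct families $\mathcal H_w$ with $w\in B(1)$. Fix one witness $w$ for each. Replace every halfspace $\{\langle u,x\rangle>\beta\}$ by $\{\langle u,x\rangle\ge\beta'\}$, where $\beta'>\beta$ is nonzero and so close to $\beta$ that every witness in the old halfspace satisfies the new inequality strictly. It suffices to prove the lemma for these smaller halfspaces and for the witnesses.

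A halfspace that misses the origin can now be written as $\{u:\langle u,x\rangle\ge1\}$. We identify it with $x$ and put
$$r(x)=\sqrt{(\|x\|^2-1)_+}.$$
If the halfspace contains a witness, then $r(x)>0$. Let $\mathrm{Cap}(u,\phi)$ be the set of unit vectors at angle at most $\phi$ from $u$.

**The measure $\Pi$.** Let $k=\lceil d/\ln M\rceil\le d$. With probability $1/2$, output the origin. Otherwise, draw $k+1$ halfspaces independently from $\nu$. Suppose that they all miss the origin, and call them $x_0,\dots,x_k$. If $r(x_0)>0$ and $\hat x=\frac1k\sum_{i=1}^kx_i\ne0$, output a uniform point of
$$\mathrm{Cap}(\hat x/\|\hat x\|,\Phi),\qquad\Phi=\min\{\pi,\,4r(x_0)/\sqrt k\}.$$
In all remaining cases, output the origin.

Fix $w$ and $\mathcal A$. If the halfspaces containing the origin carry at least half of the weight of $\mathcal A$, the atom of $\Pi$ at the origin proves the claim. Otherwise, let $P$ be $\nu$ conditioned on the members of $\mathcal A$ that miss the origin. Then $P\le2M\nu$. Replacing $w$ by $w/\|w\|$, we may assume that $\|w\|=1$ and that $\langle w,x\rangle\ge1$ on the support of $P$.

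**Step 1: choosing a scale.** Call $x_0$ in the support of $P$ *central* if $R=r(x_0)$ satisfies $P(r\le R)\ge1/4$ and $P(r\ge R)\ge1/4$. Central points have $P$-measure at least $1/2$, and hence $\nu$-measure at least $1/(4M)$. Fix a central $x_0$ and define
$$P_-=P(\cdot\mid r\le R),\qquad\phi=\tfrac14\min\{1,R/\sqrt d\}.$$

Among all probability measures $Q\le2P_-$, choose one whose mean $\bar x$ has the least norm. Since $\langle w,\bar x\rangle\ge1$, we have $\|\bar x\|\ge1$. Put $\bar u=\bar x/\|\bar x\|$. The means of these measures form a convex set, so each of them has inner product at least $\|\bar x\|$ with $\bar u$. It follows that
$$P_-\big(\langle\bar u,x\rangle\ge\|\bar x\|\big)\ge\tfrac12. \tag{7}$$
Indeed, if (7) failed, conditioning $P_-$ on the complementary event would give a measure at most $2P_-$ whose mean has a smaller inner product with $\bar u$.

**Step 2: finding a good cap.** We claim that there is a unit vector $u_0$, at angle at most $\phi$ from $\bar u$, such that a uniform $u\in\mathrm{Cap}(u_0,\phi)$ satisfies
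$$\mathbb E_u\,P\big(\langle u,x\rangle\ge1\big)\ge\tfrac3{128}. \tag{8}$$
Write $u=u_0\cos\alpha+\omega\sin\alpha$, where $\alpha\in[0,\phi]$ and $\omega$ is an independent uniform unit vector orthogonal to $u_0$.

*Case 1: the angle between $w$ and $\bar u$ is at least $\phi$.* Take $u_0=\bar u$. Then $\|\bar x\|\cos\phi\ge\langle w,\bar x\rangle\ge1$. Every $x$ in the event (7) therefore satisfies
$$\langle u,x\rangle\ge1+\langle\omega,x\rangle\sin\alpha,$$
which is at least $1$ with probability at least $1/2$. These $x$ have $P$-measure at least $1/8$, so (8) holds.

*Case 2: the angle is less than $\phi$.* Take $u_0=w$. Fix $x$ in the support of $P$ with $r(x)\ge R$, and write $x=aw+x^\perp$, where $a\ge1$ and $x^\perp\perp w$. A coordinate of $\omega$ in $w^\perp$ is symmetric, with second moment $1/(d-1)$ and fourth moment at most $3/(d-1)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,
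$$\langle\omega,x^\perp\rangle\ge\frac{\|x^\perp\|}{2\sqrt d}.$$
We show that $\langle u,x\rangle\ge1$ on this event. If $\|x^\perp\|\ge R/2$, then $\langle\omega,x^\perp\rangle\ge\phi\ge\sin\alpha$, and
$$\langle u,x\rangle\ge\cos\alpha+\sin^2\alpha\ge1.$$
If $\|x^\perp\|<R/2$, then $\tan\phi\le2\phi\le R/2$ gives
$$a^2\ge1+\tfrac34R^2\ge1+\tan^2\phi,$$
so $\langle u,x\rangle\ge a\cos\phi\ge1$. Since $P(r\ge R)\ge1/4$, (8) holds in this case too.

By (8), the ratio $\nu(\mathcal A\cap\mathcal H_u)/\nu(\mathcal A)$ has mean at least $3/256>1/100$ on the cap. The ratio is at most one, so it is at least $1/200$ on at least a $1/200$ fraction of the cap.

**Step 3: locating the cap by sampling.** Since $r\le R$ on the support of $Q$,
$$\mathbb E_Q\|x-\bar x\|^2=\mathbb E_Q\|x\|^2-\|\bar x\|^2\le R^2.$$
Let $E$ be the event that $x_1,\dots,x_k$ lie in the support of $Q$ and $\|\hat x-\bar x\|\le2R/\sqrt k$. Chebyshev's inequality gives $Q^k(E)\ge3/4$. As $Q\le8P\le16M\nu$, we get
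$$\nu^k(E)\ge\tfrac34(16M)^{-k}.$$
On $E$, both $\hat x$ and $\bar x$ have norm at least one, because their inner products with $w$ are at least one. Projection onto $B(1)$ is 1-Lipschitz, so the angle between them is at most $\pi R/\sqrt k$. Since $2\phi\le R/(2\sqrt k)$, it follows that
$$\mathrm{Cap}(u_0,\phi)\subseteq\mathrm{Cap}(\hat x/\|\hat x\|,\Phi).$$

**Step 4: comparing areas.** The area of a cap of radius $\phi$ is proportional to $\int_0^\phi\sin^{d-2}t\,dt$. By concavity of the sine on $[0,\pi]$, the ratio of the areas of the two caps above is at least $(\phi/\Phi)^{d-1}$. Checking the cases $R\le\sqrt d$ and $R>\sqrt d$ gives
$$\Phi/\phi\le16\sqrt{d/k}\le16\sqrt{\ln M}.$$
The probability in the lemma is therefore at least
$$\frac12\cdot\frac1{4M}\cdot\frac34(16M)^{-k}\cdot\big(16\sqrt{\ln M}\big)^{-d}\cdot\frac1{200}.$$
Since $k\ln(16M)\le2d+2\ln M$ and $\ln\ln M\ge1$, this is at least $e^{-C\Psi(M)}$. ∎

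### A.2 Proof of Lemma 2

Rescale so that $W=\rho=1$. We may assume $\nu(\mathcal H)>0$. Apply Lemma 1 to the normalized measure, with parameter $4M/\gamma$. Then, for any $\mathcal A\subseteq\mathcal H_{w_i}$ of weight at least $\gamma/4$, a point drawn from $\Pi$ lies in at least a $1/200$ fraction of $\mathcal A$ with probability at least
$$q_0=e^{-C\Psi(4M/\gamma)}.$$

Draw $u_1,\dots,u_J$ independently from $\Pi$, where $J=\lceil200\ln(4/\gamma)\rceil$, and put $\mathcal U=\bigcup_j\mathcal H_{u_j}$. Apply the preceding statement at each step to the uncovered part of $\mathcal H_{w_i}$, whose initial weight is at most one. Since $(199/200)^J\le\gamma/4$, we obtain
$$\mathbb P\big(\nu(\mathcal H_{w_i}\setminus\mathcal U)\le\gamma/4\big)\ge q_0^J\qquad\text{for every }i.$$
Some realization of $\mathcal U$ therefore has this property for at least $q_0^JN$ indices. For those indices, the sets $\mathcal H_{w_i}\cap\mathcal U$ have pairwise symmetric differences of weight at least $\gamma/2$. The depth assumption gives $\nu(\mathcal U)\le J$.

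The system $\{\mathcal H_u:u\in\mathbb R^d\}$ has VC dimension at most $d$, since a linear dependence among the normals of $d+1$ halfspaces rules out one membership pattern. Haussler's bound, applied to $\nu$ conditioned on $\mathcal U$, gives
$$q_0^JN\le e(d+1)(4eJ/\gamma)^d.$$
This is trivial if $\nu(\mathcal U)=0$, since then at most one index qualifies. The first claim follows from $\Psi(4M/\gamma)\le C\ln(e/\gamma)\Psi(M)$.

For the second claim, let $\Pi$ be uniform on $B(1)$. A uniform point of $w_i+B(\eta)$ lies in any given halfspace containing $w_i$ with probability at least $1/2$. It therefore lies in a quarter of any $\mathcal A\subseteq\mathcal H_{w_i}$ with probability at least $1/4$. The same argument now applies with $q_0=\eta^d/4$. ∎

### A.3 Proof of Lemma 3

The first inequality follows from (4), symmetrization and contraction, because $t\mapsto t^2$ is $2T$-Lipschitz on $[-T,T]$. For the second, we bound the empirical entropy and then use a self-bounding argument as in [9].

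**From losses to halfspaces.** Let $\varphi:\mathbb R\to[0,U]$ be continuous and quasi-convex, and write $\varphi_w(x,y)=\varphi(\langle w,x\rangle-y)$. Fix the sample and $\eta>0$. For each observation $Z_j$ and each integer $1\le l\le U^2/\eta$, the set $\{w:\varphi_w(Z_j)^2>l\eta\}$ is a disjoint union of two halfspaces, possibly trivial. Give each of them weight $\eta/n$.

The halfspaces that arise from $Z_j$ and contain $w$ have total weight between $(\varphi_w(Z_j)^2-\eta)/n$ and $\varphi_w(Z_j)^2/n$. Hence
$$\nu(\mathcal H)\le2U^2,\qquad\nu(\mathcal H_w)\le P_n\varphi_w^2, \tag{9}$$
and
$$P_n(\varphi_w-\varphi_{w'})^2\le P_n|\varphi_w^2-\varphi_{w'}^2|\le\nu(\mathcal H_w\triangle\mathcal H_{w'})+\eta.$$
Taking $\eta=\tau^2/2$, we see that a $\tau$-separated set in $L_2(P_n)$ gives a $\tau^2/2$-separated family of sets $\mathcal H_w$.

**Entropy of the clipped class.** Let $s^2=\max\{\sigma^2,\sup_{w\in B(W)}P_ng_w^2\}$. Fix $\gamma\in(0,1]$ and put $\tau=\gamma s/3$. Define
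$$f_w^{\rm high}=\min\{(f_w-A)_+,T\},\qquad f_w^{\rm low}=\min\{f_w,A\}.$$
Both have the form $\varphi_w$ above. Since $0\le\mu_w\le A$,
$$g_w=\mathrm{clip}_{[-T,T]}\big(f_w^{\rm high}+f_w^{\rm low}-\mu_w\big),\qquad f_w^{\rm high}\le|g_w|.$$
It suffices to cover each of the three summands at scale $\tau$, which we do with maximal separated sets.

For $f^{\rm high}$, (9) gives depth at most $s^2$ and total weight at most $2T^2\le800ms^2$. Lemma 2 bounds the entropy by $C\ln^2(e/\gamma)\Psi(800m)$.

For $f^{\rm low}$, the total weight is at most $2A^2$, so Haussler's bound gives entropy at most $Cd\ln(2+A/\tau)$. The same bound holds for the constants $\mu_w\in[0,A]$. Because $s\ge\sigma\ge v^{1/p}$, both are at most $C\ln(e/\gamma)\Lambda$.

The covering number of the clipped class therefore satisfies
$$\ln\mathcal N\big(\{g_w:w\in B(W)\},L_2(P_n),\gamma s\big)\le C\ln^2(e/\gamma)\,D. \tag{10}$$

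**Self-bounding.** By (10), Dudley's integral and the first inequality of the lemma,
$$\mathcal R\le C\sqrt{D/n}\;\mathbb Es\le C\sqrt{D/n}\,\sqrt{2\sigma^2+4T\mathcal R}.$$
Solving for $\mathcal R$ proves the claim with $D=\Psi(16m)+\Lambda$.

Now suppose that the assumptions hold on $B(2W)$. Put $W_j=(2-2^{-j})W$, and define $\mathcal R_j$ as $\mathcal R$ with the supremum over $B(W_j)$. Note that $W_j\le(1-2^{-j-2})W_{j+1}$. Repeat the entropy argument for $B(W_j)$, defining $s$ by the supremum over $B(W_{j+1})$ and using the second part of Lemma 2. This gives (10) with $(j+1)\Lambda$ in place of $D$. Consequently,
$$\mathcal R_j\le C\sqrt{\frac{(j+1)\Lambda}n}\sqrt{2\sigma^2+4T\mathcal R_{j+1}}\le C(j+1)\Big(\sigma\sqrt{\frac\Lambda n}+\frac{T\Lambda}n\Big)+\frac{\mathcal R_{j+1}}2.$$
Since $\mathcal R_j\le T$ for all $j$, iterating from $j=0$ proves the claim with $D=\Lambda$. ∎

## B Proofs of the Lemmas for Theorem 2

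*Proof of Lemma 4.* By (6), the risks of $w_j$ under $\mathcal D_j$ and $\mathcal D_i$ differ by more than $2\varepsilon$. An estimator satisfying (1) therefore identifies $j$ from $n$ samples of $\mathcal D_j$ with probability at least $1-\delta$.

Both $\mathcal D_1^n$ and $\mathcal D_2^n$ dominate $(1-\rho)^n\mathcal D_0^n$. Hence $2\delta\ge(1-\rho)^n\ge e^{-2n\rho}$, which gives
$$n\rho\ge\tfrac14\ln(1/\delta)\ge\tfrac12\ln2.$$
Also, $\mathrm{KL}(\mathcal D_j\|\mathcal D_0)\le\chi^2(\mathcal D_j\|\mathcal D_0)=\rho(1-\rho)$. Fano's inequality gives
$$\tfrac34\ln N\le n\rho+\ln2\le3n\rho.$$
Averaging the two lower bounds on $n\rho$ proves the lemma. ∎

*Proof of Lemma 5.* The density of $\xi_1$ is proportional to $(1-t^2)_+^{(d-1)/2}$, which is log-concave. Hence so is the tail $G(t)=\mathbb P(\xi_1>t)$.

(a) Log-concavity gives $\rho\,G(\theta+s+t)\le G(\theta+s)G(\theta+t)$ for $s,t\ge0$. Integrating over $s$ and $t$ yields $\frac\rho2\mathbb Eh_w^2\le(\mathbb Eh_w)^2$.

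(b) Let $w,w'$ be unit vectors with $\|w-w'\|\ge\Delta$, where $\Delta<1$. Their midpoint has norm at most $\sqrt{1-\Delta^2/4}$. Thus
$$\mathbb P(h_w>0,\ h_{w'}>0)\le G(s\theta),\qquad s=(1-\Delta^2/4)^{-1/2}\ge1+\Delta^2/8.$$
We give two conditions under which the right side is at most $\rho/32$.

First, log-concavity and $G(0)=1/2$ imply $G(s\theta)\le\rho(2\rho)^{s-1}$. For $\rho\le1/4$, this is at most $e^{-4}\rho\le\rho/32$ whenever
$$\Delta\ge\Delta_1:=8/\sqrt{\ln(1/\rho)}.$$

Second, the cap $\{\xi_1>\theta\}$ contains an open ball of radius $(1-\theta)/2$. Hence $1-\theta\le2\rho^{1/d}$ and $1-\theta^2\le4\rho^{1/d}$. It follows that $s\theta\ge1$, and so $G(s\theta)=0$, whenever
$$\Delta\ge\Delta_2:=4\rho^{1/(2d)}.$$

Take $\Delta=\min\{\Delta_1,\Delta_2\}$, which is less than one for small $\rho$. Let $w_1,\dots,w_N$ be a maximal $\Delta$-separated subset of the sphere. Its projection onto $\mathbb R^{d-1}$ is a $\Delta$-net of the unit ball, so $N\ge\Delta^{-(d-1)}$. Since $\Delta\le\sqrt{\Delta_1\Delta_2}$,
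$$\ln N\ge\frac{d-1}2\Big(\frac12\ln\ln\frac1\rho+\frac1{2d}\ln\frac1\rho-\ln32\Big)\ge c\,\Psi(1/\rho)$$
once $\rho$ is below an absolute constant. ∎

## C Proofs for the Applications

### C.1 Proof of Theorem 3

Suppose that $\ell$ is monotone. Replacing $(X,Y)$ by $(-X,-Y)$ if necessary, we may assume that it is nondecreasing. By convexity, (3) holds with $L=\lim_{t\to\infty}\ell(t)/t\in(0,\infty)$ and some $b$. Theorems 1 and 2 give the first rate.

If $\ell$ is not monotone, there are $L_0,L>0$ and $b\ge0$ with
$$L_0|t|-b\le\ell(t)\le L|t|+b.$$

**Upper bound.** Put $t_w=\langle w,X\rangle-Y$. Admissibility gives $\|t_w\|_p\le(2v^{1/p}+b)/L_0$ on $B(W)$. Since $t_{2w}=2t_w-t_0$, we get $\|f_w\|_p\le C_\ell v^{1/p}$ on $B(2W)$ when $v\ge v_\ell$. The last part of Theorem 1, applied with a constant multiple of $v$, gives the second rate.

**Lower bound.** Assume $W=1$, and set
$$k=\lfloor d/2\rfloor,\qquad\rho=1/m_{300L\varepsilon/L_0},\qquad T=\frac{(v/\rho)^{1/p}}{16L}.$$
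Under $\mathcal D_0$, let $Y=0$. Let $X$ equal $T\sqrt k\,e_j$ with probability $\rho/k$ for each $j\le2k$, and zero otherwise. For $w\in B(1)$, Hölder's inequality gives $\mathbb E|\langle w,X\rangle|^p\le2\rho T^p$. Every distribution bounded by $2\mathcal D_0$ thus has $\|f_w\|_p\le v^{1/p}/4+b$, and is admissible when $v_\ell$ is large enough.

A binary word $a$ of length $k$ selects one coordinate from each pair $\{2j-1,2j\}$. Let $w_a$ equal $1/\sqrt k$ on the selected coordinates and zero elsewhere. Let $S_a$ consist of the $k$ corresponding atoms. The Gilbert–Varshamov bound provides at least $e^{k/8}$ words at pairwise Hamming distance at least $k/4$. For large $v_\ell$ we have $L_0T\ge4b$, so the left side of (6) is at least
$$\frac\rho4\big(\ell(T)-\ell(0)\big)\ge\frac{L_0\rho T}8=\frac{300}{128}\,\varepsilon>2\varepsilon.$$
Lemma 4 gives the matching lower bound. ∎

### C.2 Proof of Theorem 4

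For (a) and (b), we construct $k\ge d/3$ groups of $q$ points $z_{j,i}$, with $j\in[k]$ and $i\in[q]$, that have two properties.

1. For every $w\in K$, the loss $f_w$ is at most $T$ on all the points, and is nonzero on at most two points of each group.
2. For every $a\in[q]^k$, there is $w_a\in K$ whose loss equals $T$ on $S_a=\{z_{j,a_j}:j\in[k]\}$ and zero on the other points.

These properties suffice. Let $\mathcal D_0$ be uniform on the points, so that $\rho=1/q$. By the first property, every distribution bounded by $2\mathcal D_0$ has $\|f_w\|_p\le4Tq^{-1/p}=v^{1/p}/2$ and is admissible. A Hamming ball of radius $k/2$ contains at most $2^kq^{k/2}$ words, so there are at least $(q/4)^{k/2}$ words at pairwise distance at least $k/2$. For these words, the left side of (6) is at least $T/(2q)\ge25\varepsilon/2$. Lemma 4 then gives the theorem.

(a) Let $k=\lfloor d/2\rfloor$ and $\lambda=T/(1-\cos(2\pi/q))$. Define $z_{j,i}=(x_{j,i},y)$ by
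$$x_{j,i}=\lambda\Big(\cos\frac{2\pi i}q\,e_{2j-1}+\sin\frac{2\pi i}q\,e_{2j}\Big),\qquad y=\lambda\cos\frac{2\pi}q.$$
The loss is at most $\lambda-y=T$. It is positive only if the angle between $x_{j,i}$ and $(w_{2j-1},w_{2j})$ is less than $2\pi/q$, which holds for at most two values of $i$. The vector $w_a=\sum_jx_{j,a_j}/\lambda$ has the second property.

(b) Let $k=d$, $y=2qT$ and $x_{j,i}=(yq\sqrt d/i)\,e_j$. Then
$$\langle w,x_{j,i}\rangle-y=\frac yi\big(q\sqrt d\,w_j-i\big).$$
The loss is positive only if $|q\sqrt d\,w_j-i|<1/2$, which holds for at most one $i$. The vector $w_a=a/(q\sqrt d)$ lies in $B(1)$ and has the second property.

(c) We have $\min\{|t|,T\}=T-(T-|t|)_+$. On the distributions used in (b), the two losses have the same central moments, and estimating the risks of one is equivalent to estimating those of the other. ∎
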